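# Variable selection from ties in a class of single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** Slicing and histogram methods for the model $Y=G(\eta^TX,\varepsilon)$ use the responses only through their ties, that is, through which of them share a slice of width $h$. We ask how many observations any such method needs to find $s$ active predictors among $p$. The predictors are independent standard normal, the active coefficients have equal size, and the sample size is Poisson with mean $n$. The link is any fixed informative link with a conditional density satisfying two integrability conditions.

We first obtain the exact threshold for finding all but a vanishing fraction of the active predictors, and attain it without knowing the link. When $nh\to0$ it is a collision threshold, $n^2hJ=s\log(p/s)$, with an explicit constant $J>0$. Ties give the same threshold as the full responses if and only if $nh\to\infty$.

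We then give a selection rule that runs in nearly linear time. It combines sliced inverse regression with regression on powers of the estimated response density $f$. For $s\le\sqrt p$ its sample size is matched in polynomial order, link by link, by a low-degree lower bound for the associated testing problem. This bound is proved on a fixed grid when $nh$ is bounded and $f$ has bounded variation, and for randomly placed response levels whenever $h\to0$.

**Keywords** Bandwidth · Collision threshold · Generative exponent · Low-degree polynomials · Sliced inverse regression · Sparsity

## 1 Introduction

The general single-index model of Li and Duan (1989) links a real response $Y$ to a vector $X$ of $p$ predictors by

$$Y=G(\eta^TX,\varepsilon), \tag{1}$$

where $\varepsilon$ is independent of $X$ and $G$ is unknown. Variable selection asks for the set $\mathcal A=\{l:\eta_l\neq0\}$, whose size we denote by $s$.

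A recurring finding is that the amount of smoothing applied to the response hardly matters. Sliced inverse regression (SIR, Li 1991) remains root-$n$ consistent with two observations per slice (Hsing and Carroll 1992; Zhu and Ng 1995). Zhu, Qian and Lin (2011) regress a kernel estimate of $f(Y)$ on $X$, where $f$ is the density of $Y$. For fixed $p$ they obtain an oracle property whenever the bandwidth satisfies $h\to0$ and $nh^2\to\infty$. As $h\to0$ their target becomes

$$\beta_0=\Sigma^{-1}\mathrm{Cov}\{X,f(Y)\},\qquad \Sigma=\mathrm{Cov}(X), \tag{2}$$

which under the linearity condition is a multiple of $\eta$, possibly zero.

These results concern particular estimators. They do not say how fine the resolution can be, what a fine resolution costs when $p$ is large, or whether $f(Y)$ is more than one convenient transformation among many.

We study these questions for all methods at once. Cut the line into slices $[th,(t+1)h)$, $t\in\mathbb Z$, and call two observations *tied* if their responses lie in the same slice. The data are the predictors and the partition of the sample into tie classes. The positions of the slices are not observed. SIR on this grid uses only these data, and so does the estimate of (2) with a histogram kernel. The same data arise when the response is an unordered label with many values, and tied pairs resemble the same-class pairs of contrastive learning (Arora et al. 2019).

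Under the conditions of Sect. 2, which include standard normal predictors, we prove the following.

(R1) (Information threshold). For each limit of $nh$ in $[0,\infty]$, we find the threshold for selecting all but $o(s)$ active predictors, with its exact constant. When $nh\to0$, of order $s\log(p/s)$ tied pairs are necessary and sufficient for every admissible link.

(R2) (Low-degree threshold). For every admissible link we give an explicit sample size at which a fast rule selects $\mathcal A$ exactly. For $s\le\sqrt p$, low-degree tests fail polynomially below this size. The lower bound holds on the grid if $nh=O(1)$ and $f$ has bounded variation. For larger $h$ we prove it only with randomly placed levels.

(R3) (Role of the density). Suppose that $nh$ and $1/s$ are polynomially small in $p$, that $s\le\sqrt p$, and that $f$ has bounded variation. Then the thresholds in (R1) and (R2) have the same polynomial order if and only if $\beta_0\ne0$.

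Thus, in the regime of (R3), a fast method reaches the order of the information limit when density regression has a nonzero target. When that target is zero, no low-degree statistic does.

The closest earlier results assume that the responses are observed. Scarlett and Cevher (2017) and Luneau et al. (2020) obtain information thresholds for a known link. Neykov et al. (2016) show that SIR needs of order $s\log p$ observations when the inverse regression curve is stable and nonconstant. Damian et al. (2024) introduce the generative exponent $\kappa$, and Chen et al. (2025) obtain the corresponding sparse sample size $s^\kappa$. In fixed dimension, conditions such as $n^2h\to\infty$ are familiar from small bandwidth asymptotics (Cattaneo et al. 2014). We are not aware of earlier information or computational thresholds for selection from ties.

Section 2 treats (R1), Sect. 3 treats (R2) and (R3), and Sect. 4 gives examples. The proofs are in the Appendix.

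## 2 The information in ties

Write $Z=\eta^TX$ and $\mu=nh$. Let $\Theta$ be the set of vectors with $s$ entries equal to $\pm s^{-1/2}$ and all other entries zero. Unless stated otherwise, we assume the following.

1. $X\sim N(0,I_p)$ and $\eta\in\Theta$.
2. The law of $Y$ given $Z=z$ is fixed and has a density $f(y|z)$. The envelope $\bar f(z)=\sup_yf(y|z)$ satisfies $B^2:=E\bar f(Z)^2<\infty$. The mutual information $I_\infty$ of $Z$ and $Y$ satisfies $0<I_\infty<\infty$.
3. The sample size is Poisson with mean $n$. As $p\to\infty$, we have $s/p\to0$ and $h\to0$.

Condition 2 requires neither smoothness nor monotonicity, and it allows $E(Z|Y)=0$. The Poisson sample size makes different slices independent.

Let $\gamma$ denote the standard normal law in any dimension. For $\phi\ge0$, put

$$\mathrm{Ent}(\phi)=\int\phi\log\phi\,d\gamma-\Big(\int\phi\,d\gamma\Big)\log\int\phi\,d\gamma .$$

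Define

$$\Lambda_m^{\mu}(z_1,\dots,z_m)=\int e^{-\mu f(y)}\prod_{i=1}^mf(y|z_i)\,dy,$$

$$I(\mu)=\sum_{m\ge1}\frac{\mu^{m-1}}{m!}\mathrm{Ent}(\Lambda^\mu_m),\qquad J=\tfrac12\mathrm{Ent}(\Lambda_2^0).$$

Up to normalization, $\Lambda_m^\mu$ is the limiting density of the indices in a tie class of size $m$. When $nh\to\mu_0$, set

$$\mathcal N=\begin{cases}n^2hJ,&\mu_0=0,\\ nI(\mu_0),&0<\mu_0<\infty,\\ nI_\infty,&\mu_0=\infty,\end{cases}\qquad\qquad \mathcal H=s\log(p/s).$$

**Theorem 1** *Let $nh\to\mu_0\in[0,\infty]$ and fix $\delta\in(0,1)$.*

1. *If $\mathcal N\ge(1+\delta)\mathcal H$, there is a set $\widehat{\mathcal A}$ of size $s$, computed from the predictors and the ties without knowledge of the link, such that $|\widehat{\mathcal A}\cap\mathcal A|/s\to1$ in probability, uniformly over $\Theta$.*
2. *If $\mathcal N\le(1-\delta)\mathcal H$ and $\eta$ is uniform on $\Theta$, then every set of size $s$ computed from these data misses at least $\delta s/2$ active predictors with probability tending to one. This holds even if the link is known. For $\mu_0=\infty$ it holds even if the responses are observed.*

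*Moreover, $J>0$ and $0<I(\mu)<I_\infty$ for $0<\mu<\infty$.*

For bounded $s$, the first part gives $P(\widehat{\mathcal A}=\mathcal A)\to1$. The bandwidth has no effect on the threshold exactly when $nh\to\infty$. Selection remains possible far below that range, down to $h=s\log(p/s)/(Jn^2)$.

The estimator in Theorem 1 searches over $\Theta$. We next ask what can be done quickly.

## 3 Selection in polynomial time

### 3.1 The rationale

Let $H_k$ be the orthonormal Hermite polynomials, and define

$$c_k(y)=\int H_k(z)f(y|z)\,d\gamma(z),\qquad \kappa=\min\Big\{k\ge1:\int c_k^2>0\Big\}.$$

The number $\kappa$ is the generative exponent. It is finite by Condition 2.

Write $i\sim i'$ if $i$ and $i'$ are distinct tied observations, and let $d_i$ be the number of observations tied with $i$. Then $d_i/(nh)$ is the leave-one-out histogram estimate of $f(y_i)$. With $(d)_j=d(d-1)\cdots(d-j+1)$, define for the $l$th predictor

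$$T_{jk}(l)=\sum_i(d_i)_j\,H_k(x_{il}),\qquad U_k(l)=\sum_{i\sim i'}H_k(x_{il})H_k(x_{i'l}),$$

where the second sum is over ordered pairs.

The statistic $T_{jk}$ correlates an estimate of $f(Y)^j$ with $H_k(X_l)$. In particular, $T_{11}$ is the statistic of Zhu, Qian and Lin (2011), apart from the kernel, the centering and the scale. The statistic $U_1$ is a weighted diagonal entry of the SIR matrix without the terms $i=i'$. The general $U_k$ is a coordinatewise form of the kernel statistic of Damian et al. (2025).

Let

$$j_k=\min\{j\ge1:E[f(Y)^jH_k(Z)]\ne0\}\in\{1,2,\dots,\infty\}.$$

Thus $j_1=1$ means $\beta_0\neq0$. With $\bar\mu=\min(1,nh)$, define

$$\Phi(u)=\frac{n^2h}{u^{2\kappa}}+\sum_{k<2\kappa,\ j_k<\infty}\frac{n\bar\mu^{\,j_k}}{u^{k}}. \tag{3}$$

At $u=s$, the terms of (3) have the orders of the squared signal-to-noise ratios of $U_\kappa$ and $T_{j_kk}$.

### 3.2 Selection consistency

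We consider two sampling schemes. The first is the *grid* used so far. In the second, called *random levels*, points $y_c$ form a Poisson process of rate $1/h$ on the line. Level $y_c$ receives a Poisson number of observations, with mean $nhf(y_c)$, drawn from the law of $X$ given $Y=y_c$. Observations are tied when they share a level.

Given the levels, the second scheme samples from a model of the form (1) in which $E(X|\eta^TX)=\eta\eta^TX$. The law of $X$ is within $O_P(h^{1/2})$ of the normal law in total variation, because $h\sum_cf(y_c|z)$ has mean one and variance at most $h\bar f(z)$.

Put $\tau_k=3(2\log p)^{k/2}$. Let $\mathcal A_n$ contain each $l$ for which, for some $1\le j,k\le\lceil\log p\rceil$,

$$|T_{jk}(l)|>\tau_k\Big\{\sum_i(d_i)_j^2\Big\}^{1/2}\quad\text{or}\quad|U_k(l)|>\tau_{2k}\Big(2\sum_id_i\Big)^{1/2}.$$

This rule uses neither the link nor $s$, and it takes $O(np\log^2p)$ arithmetic operations.

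**Theorem 2** *Under either scheme, if $\Phi(s\log p)\to\infty$, then $P(\mathcal A_n=\mathcal A)\to1$. The same holds for any unit vector $\eta$ whose nonzero entries have size at least $s^{-1/2}$.*

The density statistic does not need normal predictors.

**Proposition 1** *On the grid, replace Condition 1 by the following assumptions. The vector $X$ is centered with known nonsingular covariance $\Sigma$. The index $Z$ has a fixed law with variance one, and the nonzero entries of $\eta$ have size at least $s^{-1/2}$. For a known constant $\sigma$, the vector $V=\Sigma^{-1}X-\eta Z$ satisfies $E(e^{tV_l}|Z)\le e^{\sigma^2t^2/2}$ for all $t$ and $l$. If $\beta_0\neq0$ and $n\bar\mu/(s\log p)\to\infty$, then with probability tending to one*

$$\mathcal A=\Big\{l:\Big|\Big(\Sigma^{-1}\sum_id_ix_i\Big)_l\Big|>2\sigma\Big(\log p\sum_id_i^2\Big)^{1/2}\Big\}.$$

The assumption on $V$ is the linearity condition together with a tail bound. Under it, selection needs only $n\gg s\log p$ and $n^2h\gg s\log p$, in place of $nh^2\to\infty$.

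### 3.3 The computational lower bound

Let $P$ be the law of the data when $\mathcal A$ is uniformly random and $\eta=s^{-1/2}1_{\mathcal A}$. Let $N_m$ be the expected number of tie classes of size $m$. Under the null law $Q$, the numbers of classes of each size are independent Poisson variables with means $N_m$. All predictors are then standard normal and independent of the ties.

A statistic has *degree at most $D$* if it is a polynomial of that degree in the predictors. Its coefficients may be arbitrary functions of the tie pattern and of the link.

**Theorem 3** *Let $s\le\sqrt p$, $1\le D=o(s)$ and $\Phi(s/D)=O(1)$. Assume either*

1. *the grid, with $nh=O(1)$ and $f$ of bounded variation; or*
2. *random levels.*

*Then there is a constant $C$ such that, for all large $p$, every statistic $F$ of degree at most $D$ satisfies*

$$|E_PF-E_QF|\le C\{\mathrm{Var}_Q(F)\}^{1/2}.$$

So no such statistic separates $P$ from $Q$ by a growing number of null standard deviations. This is the usual low-degree evidence of computational hardness (Kunisky et al. 2019). It is not an unconditional bound for all polynomial-time algorithms.

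Testing is relevant because a selector yields a test at twice the sample size. Split the sample at random and select on one half. On the other half, evaluate $U_\kappa$ at the normalized sum of the selected predictors. After standardization this is $O_P(1)$ under $Q$. Under $P$ it diverges if the selection is correct and $n^2h\to\infty$, by (9) below.

For polylogarithmic $D$, Theorems 2 and 3 differ only by logarithmic factors in the argument of $\Phi$. They give (R3) in the following form.

**Corollary 1** *On the grid, let $f$ have bounded variation. Suppose that $p^c\le s\le\sqrt p$ and $nh\le p^{-c}$ for some $c>0$. If $\beta_0\ne0$, then $\mathcal A_n$ is consistent as soon as $n^2h/(s\log p)\to\infty$. If $\beta_0=0$, then the conclusion of Theorem 3 holds with $D=\lfloor p^{c/3}\rfloor$ whenever $n^2h\le sp^{c/3}$.*

For $nh\ge1$, let $\ell$ be the least $k$ with $j_k<\infty$. This is the generative exponent of $f(Y)$. Then $\Phi(u)\asymp n^2hu^{-2\kappa}+nu^{-\ell}$ for $u\ge1$, so that $\Phi(s)\asymp1$ reads

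$$n\asymp\min(s^\kappa h^{-1/2},\,s^\ell).$$

In this range the order $s^\kappa$ is kept precisely when the density transformation preserves the generative exponent. For $nh\to\infty$, the necessity of this condition is proved only for random levels.

## 4 Examples

All three links below have $\kappa=1$ and a density of bounded variation. We take $nh\to0$ and $s\le\sqrt p$, and omit logarithmic factors when describing Theorems 2 and 3.

*The linear model.* Let $Y=Z+\sigma\varepsilon$ with standard normal $\varepsilon$. Under the normalized $\Lambda_2^0$, the variable $(Z_1-Z_2)/\sqrt2$ is normal with variance $\sigma^2/(1+\sigma^2)$. The variable $(Z_1+Z_2)/\sqrt2$ is standard normal and independent of it. Hence

$$J=\frac{\log(1+\sigma^{-2})-(1+\sigma^2)^{-1}}{8\sqrt{\pi(1+\sigma^2)}}.$$

Since $f$ is even and $c_1$ is odd, $j_1=\infty$. The information threshold is $n^2h=s\log(p/s)/J$, while the low-degree threshold is $n^2h\approx s^2$.

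*The lognormal model.* Let $Y=\exp(Z+\sigma\varepsilon)$, which is of the type simulated by Zhu, Qian and Lin (2011). Here $\bar f(z)$ is a multiple of $e^{-z}$. If $\varphi$ is the density of $Z+\sigma\var4$ with $\var4$ standing for $\varepsilon$, then

$$E[Zf(Y)]=-(1+\sigma^2)^{-1}\int v\sinh(v)\varphi(v)^2\,dv<0 .$$

So $j_1=1$, and the fast rule works at $n^2h\approx s$. Exponentiating the response before slicing removes the gap of the linear model.

*A model where triples matter.* For $a=1,2,3$ and $y\in[a-1,a)$, let

$$f(y|z)=a/6+b_a\,\mathrm{sign}(z)/12,\qquad (b_1,b_2,b_3)=(1,-2,1).$$

Since $\sum ab_a=0\neq\sum a^2b_a$, we have $j_1=2$ and $\Phi(s)=n^2h/s^2+n^3h^2/s$. Tied triples are much rarer than tied pairs, yet they determine the threshold once $nh\gg1/s$.

## Appendix

Norms are taken with respect to $\gamma$ unless indicated. Constants $C$ may depend on the link and on bounds assumed in the statement being proved. Write $\pi_m(u)=e^{-u}u^m/m!$.

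For $|a|\le1$, let $\Omega_a\phi(z)=E\phi(az+\sqrt{1-a^2}\,\xi)$, where $\xi\sim\gamma$. This operator multiplies Hermite polynomials of total degree $k$ by $a^k$. We use three standard facts.

- **(F1)** $\|\Omega_a\phi\|_q\le\|\phi\|_{1+a^2(q-1)}$ for $q\geq2$ (Nelson 1973). Consequently, a polynomial $F$ of degree at most $k$ in standard normal variables satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$. Taking $q=2\log p$ gives $P(|F|>\tau_k\|F\|_2)\le p^{-2}$.
- **(F2)** $\mathrm{Ent}(\Omega_a\phi)\le a^2\,\mathrm{Ent}(\phi)$, by the logarithmic Sobolev inequality (Gross 1975).
- **(F3)** $\mathrm{Ent}(\phi)=\sup\int\psi\phi\,d\gamma$, over bounded $\psi$ with $\int e^\psi d\gamma=1$. We call such $\psi$ *normalized*.

On the grid, let $\tilde f(y|z)$, $\tilde f(y)$ and $\tilde c_k(y)$ be the averages of $f(\cdot|z)$, $f$ and $c_k$ over the slice containing $y$. With random levels, let them be the functions themselves. In both cases they converge to the original functions in $L^1(dy)$ as $h\to0$. Also $\tilde f(y|z)\le\bar f(z)$, $\tilde f\le B$ and $|\tilde c_k|\le B$.

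A class $S$ of size $m$, listed in random order, is a point of $(\mathbb R^p)^m$. The mean measure of these classes has a density with respect to $\gamma$ that depends only on their indices $z_S$. It equals

$$\lambda_m=\frac{n\mu^{m-1}}{m!}\tilde\Lambda_m,\qquad\tilde\Lambda_m(z)=\int e^{-\mu\tilde f(y)}\prod_{i=1}^m\tilde f(y|z_i)\,dy. \tag{4}$$

Thus $N_m=\int\lambda_md\gamma$, and we put $g_m=\lambda_m/N_m$.

With random levels, the classes form a Poisson process. On the grid, the slices are independent, and slice $t$ produces a class with probability $q_t\le1-e^{-\mu B}$. Its contribution to $\lambda_m$ satisfies

$$\lambda_{m,t}(z)\le\frac{\mu^m}{m!}\prod_i\bar f(z_i). \tag{5}$$

In both schemes, any function $\phi$ of a class satisfies

$$\mathrm{Var}\sum_S\phi(S)\le E\sum_S\phi(S)^2. \tag{6}$$

**Lemma 1** *Regard $\mu$ in (4) as a free parameter, and let $h\to0$.*

1. *If $\mu$ is bounded, then $\|g_m\|_2\le C^m$ and $\sum_mN_m\|g_m-1\|_2^2\le Cn\mu$.*
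2. *If $\mu\to\mu_0<\infty$, then $\tilde\Lambda_m\to\Lambda_m^{\mu_0}$ in $L^2$ and $\sum_m\mathrm{Ent}(\lambda_m)/\mathcal N\to1$.*
3. *For every $\mu$, $\sum_m\mathrm{Ent}(\lambda_m)\le nI_\infty$. Moreover, $J>0$, $0<I(\mu)<I_\infty$, and $I(\mu)\to I_\infty$ as $\mu\to\infty$.*

*Proof* We have $\tilde\Lambda_m(z)\le\prod_{i\ge2}\bar f(z_i)$, so $\|\tilde\Lambda_m\|_2\le B^{m-1}$. Jensen's inequality gives

$$\int\tilde\Lambda_m\,d\gamma\ge e^{-\mu B}\Big(\int\tilde f^2\Big)^{m-1},$$

and $\int\tilde f^2\to\int f^2>0$. Also $e^{-\mu B}\le\tilde\Lambda_1\le1$. Hence $\|g_m\|_2\le C^m$, and the terms $m=1$, $m=2$ and $m\ge3$ of the sum in part 1 contribute $O(n\mu^2)$, $O(n\mu)$ and $O(n\mu^2)$.

The functions $\tilde\Lambda_m$ converge almost everywhere and are dominated in $L^2$. Their entropies therefore converge. Since $\mathrm{Ent}(\lambda_m)\le N_m\|g_m-1\|_2^2$, the preceding bounds allow us to sum over $m$. They also show that only $m=2$ matters when $\mu_0=0$. Finally,

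$$\int\Lambda_2^\mu(z)H_\kappa(z_1)H_\kappa(z_2)\,d\gamma=\int e^{-\mu f}c_\kappa^2>0,$$

so $\Lambda_2^\mu$ is nonconstant. Thus $J$ and $I(\mu)$ are positive, and part 2 follows.

For part 3, write

$$\lambda_m=\frac n\mu\int\pi_m(\mu\tilde f(y))\prod_i\frac{\tilde f(y|z_i)}{\tilde f(y)}\,dy .$$

The functional $\mathrm{Ent}$ is convex and homogeneous of degree one. Therefore

$$\sum_m\mathrm{Ent}(\lambda_m)\le n\int\mathrm{Ent}\{\tilde f(y|\cdot)\}\,dy\le nI_\infty .$$

The same argument without tildes gives $I(\mu)\le I_\infty$. The inequality for $m=1$ is strict, because the laws of $Z$ given $Y=y$ are not almost all equal.

Fix $\alpha>0$. Mutual information is a supremum over finite partitions of the range of $Y$. By (F3), there are therefore a map $a(y)\in\{1,\dots,K\}$ and normalized functions $\phi_1,\dots,\phi_K$ with $E\phi_{a(Y)}(Z)>I_\infty-\alpha$. For $m\ge m_0$, apply (F3) to

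$$\psi_m(z)=\log\Big[K^{-1}\sum_a\exp\sum_i\phi_a(z_i)\Big].$$

This function is at least $\sum_i\phi_{a(y)}(z_i)-\log K$ for every $y$. Hence

$$I(\mu)\ge E\big[\phi_{a(Y)}(Z)1\{d+1\ge m_0\}\big]-m_0^{-1}\log K,$$

where $d$ is conditionally Poisson with mean $\mu f(Y)$. Let $\mu\to\infty$, then $m_0\to\infty$, and then $\alpha\to0$. □

The next lemma compares the classes on the grid with a Poisson process. Its use of complex normal variables to bound permanents is adapted from Han and Niles-Weed (2024).

**Lemma 2** *Let $\nu$ be a finite measure. Consider countably many independent trials, where trial $t$ produces a point with subprobability density $v_t$ with respect to $\nu$, and otherwise produces nothing. Suppose that the Gram matrix $\Gamma$ of the $v_t$ in $L^2(\nu)$ has operator norm at most $1-\epsilon$, where $\epsilon>0$. Then the likelihood ratio $L$ of the resulting unordered set, relative to the Poisson process of intensity $\nu$, satisfies under that Poisson law*

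$$EL^2\le\exp\Big\{\epsilon^{-1}\Big(\mathrm{tr}\,\Gamma+\Big\|\sum_tv_t-1\Big\|^2_{L^2(\nu)}\Big)\Big\}.$$

*Proof* Suppose first that there are finitely many trials. Write $q_t=\int v_td\nu$, and let $|\nu|$ be the total mass. With "per" denoting the permanent,

$$L(b_1,\dots,b_r)=e^{|\nu|}\sum_{|R|=r}\ \prod_{t\notin R}(1-q_t)\ \mathrm{per}\{v_t(b_i)\}_{t\in R,\,i\le r}.$$

The product of the permanents for $R$ and $R'$ has $\nu^r$-integral $r!\,\mathrm{per}\,\Gamma_{RR'}$.

Let $(\xi_t)$ be a circular complex normal vector with covariance $\Gamma$. By Wick's formula, $E\prod_R\xi_t\prod_{R'}\bar\xi_t$ equals $\mathrm{per}\,\Gamma_{RR'}$ if $|R|=|R'|$, and equals zero otherwise. Using $x\le e^{x-1}$, we obtain

$$EL^2=e^{|\nu|}E\prod_t|1-q_t+\xi_t|^2\le e^{|\nu|}E\exp\sum_t\big(|1-q_t+\xi_t|^2-1\big).$$

Let $M=\sum_tv_t\otimes v_t$, which has the same nonzero eigenvalues as $\Gamma$, and let $b=\sum_t(1-q_t)v_t$. Evaluating the normal integral, the last expression equals

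$$\det(I-M)^{-1}\exp\Big\{|\nu|+\sum_t(q_t^2-2q_t)+\langle b,(I-M)^{-1}b\rangle\Big\}.$$

Put $\Delta=\sum_tv_t-1$. Then $b=(I-M)1+\Delta$, so

$$\langle b,(I-M)^{-1}b\rangle=|\nu|-\sum_tq_t^2+2\Big(\sum_tq_t-|\nu|\Big)+\langle\Delta,(I-M)^{-1}\Delta\rangle .$$

The exponent thus reduces to $\langle\Delta,(I-M)^{-1}\Delta\rangle\le\|\Delta\|^2/\epsilon$. Also $-\log\det(I-M)\le\mathrm{tr}\,\Gamma/\epsilon$.

For countably many trials, we may assume that the claimed bound is finite. Truncate the set of trials, and use Fatou's lemma on the left and dominated convergence on the right. □

*Proof of Theorem 1* The final assertions are contained in Lemma 1.

*Part 1.* We use a universal decoder in the spirit of Csiszár and Körner (1981). As in Scarlett and Cevher (2017), we condition on the part of a candidate that overlaps the true support.

Consider sequences $\psi=(\psi_m)$ with finitely many nonzero terms. Each $\psi_m$ is a rational linear combination of indicators of rational boxes in $\mathbb R^m$, shifted by a constant so that it is normalized. There are countably many such sequences, and they suffice for the supremum in (F3). If $\mu_0=0$, keep only those with $\psi_m=0$ for $m\ne2$. Enumerate them, put $b=\lceil\log\log(p/s)\rceil$, and retain those among the first $b$ that are bounded by $b$. Define

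$$M_\psi(\theta)=\sum_S\psi_{|S|}\big((\theta^Tx_i)_{i\in S}\big).$$

Let $\widehat{\mathcal A}$ be the support of $\theta$ at a joint maximizer over $\theta\in\Theta$ and the retained $\psi$.

If $\mu_0=\infty$, we first refine the classes. For each $a=1,\dots,b$, give every observation an independent uniform label from a set of size $\lceil nh/a\rceil$, and split the classes by label. The refined slices are independent, and (4) holds with $\mu$ replaced by $nh/\lceil nh/a\rceil$, which tends to $a$ for fixed $a$. In this case we also maximize over $a$.

There are at most $b^2$ scores in all. Each is a sum of independent terms bounded by $b$, with $O(\mathcal N)$ nonzero terms on average. For fixed $\alpha>0$, Bernstein's inequality shows that any such sum deviates from its mean by more than $\alpha\mathcal N$ with probability at most

$$2\exp(-c\mathcal N/b^2), \tag{7}$$

where $c>0$. By Lemma 1 and (F3), some fixed $\psi$, together with some fixed $a$ if $\mu_0=\infty$, has $EM_\psi(\eta)\ge(1-\alpha)\mathcal N$ eventually. The maximal score is therefore at least $(1-2\alpha)\mathcal N$ with probability tending to one.

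Now let $\theta$ share $\rho s$ support points with $\eta$. Put

$$\psi^\rho_m=\log\Omega_{\sqrt\rho}\,e^{\psi_m},\qquad u_i=\rho^{-1/2}\theta_{\mathcal A}^Tx_{i,\mathcal A}.$$

The function $\psi_m^\rho$ is normalized and bounded by $b$. For $\rho=0$ it vanishes, and $u_i$ is not needed. The inactive predictors are independent of the ties and of the active predictors. Conditionally on the latter two, $\exp M_\psi(\theta)$ therefore has mean $e^W$, where

$$W=\sum_S\psi^\rho_{|S|}(u_S).$$

The correlation $\rho'$ between $u_i$ and $Z_i$ satisfies $\rho'^2\le\rho$, and the vectors $u_S$ have intensity $\Omega_{\rho'}\lambda_m$. By (F3), (F2) and Lemma 1,

$$EW\le\rho\sum_m\mathrm{Ent}(\lambda_m)\le(\rho+\alpha)\mathcal N$$

eventually. The variable $W$ depends on $\theta$ only through $\theta_{\mathcal A}$, which takes at most $3^s$ values. Since $\mathcal N/b^2\gg s+\log b$, (7) shows that, with probability tending to one, $W\le(\rho+2\alpha)\mathcal N$ for all $\theta$ and all scores.

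On this event, Markov's inequality bounds the conditional probability of $M_\psi(\theta)\ge(1-2\alpha)\mathcal N$ by $\exp\{-(1-\rho-4\alpha)\mathcal N\}$. The number of candidates with a given $\rho$ is at most $\exp\{(1-\rho)\mathcal H+O(s)\}$. Fix $\beta>0$, and choose $\alpha$ with $5\alpha<\beta\delta/(1+\delta)$. The union bound over all candidates with $1-\rho\ge\beta$ is at most

$$b^2e^{O(s)}\exp\Big\{-\frac{\beta\delta}{1+\delta}\mathcal N+4\alpha\mathcal N\Big\}\longrightarrow0 .$$

None of these bounds depends on $\eta$. This proves part 1.

*Part 2.* Suppose that $\mu_0<\infty$. Let $P_\eta$ be the law of the classes, and let $\bar P_\eta$ be the Poisson process with the same mean measure.

Apply Lemma 2 with that mean measure as $\nu$, so that $v_t=\lambda_{m,t}/\lambda_m$ and $\sum_tv_t=1$. The Gram matrix has nonnegative entries and row sums $q_t$, so its norm is at most $1-e^{-\mu B}$. By (5), its trace is at most $\int\sup_tv_t\,d\nu\le e^{\mu B}$. Hence $dP_\eta/d\bar P_\eta$ has bounded mean under $P_\eta$.

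Next,

$$\log(d\bar P_\eta/dQ)=\sum_S\log g_{|S|}(z_S).$$

Under $P_\eta$, this sum has mean $\{1+o(1)\}\mathcal N$. Its variance is $O(\mathcal N)$, by (6), Lemma 1 and the inequality $x\log^2x\le(x-1)^2$. Since $\mathcal H\to\infty$, the ratio $L_\eta=dP_\eta/dQ$ satisfies

$$P_\eta\{\log L_\eta>(1-3\delta/4)\mathcal H\}\to0 .$$

If $\mu_0=\infty$, reveal the responses and take as reference law the one that makes them independent of the predictors. The same statement then follows from the law of large numbers.

A fixed set of size $s$ contains at least $(1-\delta/2)s$ points of a uniform $\mathcal A$ with probability at most $2^s(s/p)^{(1-\delta/2)s}$. By a change of measure, any estimator achieves this overlap with probability at most

$$o(1)+e^{(1-3\delta/4)\mathcal H}\,2^s\,e^{-(1-\delta/2)\mathcal H}=o(1).\qquad\square$$

*Proof of Theorem 2* Let $l\notin\mathcal A$. Given the ties, $T_{jk}(l)$ and $U_k(l)$ are centered polynomials in normal variables, of degrees $k$ and $2k$. Their variances are $\sum_i(d_i)_j^2$ and $2\sum_id_i$. By (F1), the probability of any false selection is $O(p^{-1}\log^2p)$.

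For the active predictors we use the factorial moment formula for Poisson samples. If $\sum^*$ runs over ordered $m$-tuples of distinct members of one class, then

$$E\sum\nolimits^*\prod_{a=1}^m\phi_a(Z_{i_a})=n\mu^{m-1}\int\prod_{a=1}^m\Big\{\int\phi_a(z)\tilde f(y|z)\,d\gamma(z)\Big\}dy. \tag{8}$$

Its absolute value is at most $n(\mu B)^{m-1}\|\phi_1\|_1\prod_{a\ge2}\|\phi_a\|_2$.

The square of an $m$-tuple sum within a class is a combination of tuple sums of orders $m,\dots,2m$. By (6) and (8), for fixed polynomials $\phi_a$ the sum in (8) has variance $O\{n(\mu^{m-1}+\mu^{2m-1})\}$. After division by $(n\mu^{m-1})^2$, this becomes $O\{1/(n\mu^{m-1})+h\}$.

Write $T^Z_{jk}$ and $U^Z_\kappa$ for the statistics with $Z_i$ in place of $x_{il}$. It follows that

$$\frac{T^Z_{jk}}{n\mu^j}\to\int f^jc_k\quad\text{if }n\mu^j\to\infty,\qquad\frac{U^Z_\kappa}{n\mu}\to\int c_\kappa^2>0\quad\text{if }n\mu\to\infty, \tag{9}$$

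in probability.

Condition on the indices and the ties. For each $l$ we have $x_{il}=\eta_lZ_i+(1-\eta_l^2)^{1/2}\xi_i$, with independent standard normal $\xi_i$. Thus

$$H_k(x_{il})=\eta_l^kH_k(Z_i)+R_i,$$

where $R_i$ is a centered polynomial in $\xi_i$ of degree at most $k$. Its variance is at most $\omega_i=C(1+Z_i^{2k})$, which does not depend on $l$.

By passing to subsequences, we may assume that one fixed term of $\Phi(s\log p)$ diverges. Suppose first that it is the term indexed by $k$, and put $j=j_k$. By (8),

$$\sum_i(d_i)_j^2(1+\omega_i)=O_P\{n(\mu^j+\mu^{2j})\}.$$

By (F1), uniformly in $l$, both the threshold and $|T_{jk}(l)-\eta_l^kT^Z_{jk}|$ are $O_P[\tau_k\{n(\mu^j+\mu^{2j})\}^{1/2}]$. For active $l$, (9) shows that $|\eta_l^kT^Z_{jk}|$ is at least of order $s^{-k/2}n\mu^j$. The squared ratio of these two orders is of order $n\bar\mu^j/(s\log p)^k$, which diverges. So every active predictor is selected with probability tending to one.

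Suppose instead that $n^2h/(s\log p)^{2\kappa}\to\infty$. With $k=\kappa$,

$$U_\kappa(l)=\eta_l^{2\kappa}U_\kappa^Z+2\eta_l^\kappa\sum_iR_i\sum_{i':\,i'\sim i}H_\kappa(Z_{i'})+\sum_{i\sim i'}R_iR_{i'} .$$

By (8) and (F1), uniformly in $l$, the last term and the threshold are $O_P\{\tau_{2\kappa}(n\mu)^{1/2}\}$. The middle term is $|\eta_l|^\kappa\,O_P[\tau_\kappa\{n\mu(1+\mu)\}^{1/2}]$. For active $l$, the first term has order $\eta_l^{2\kappa}n\mu$. It dominates the last term and the threshold by assumption. It dominates the middle term because $n\bar\mu\ge(n^2h)^{1/2}\gg(s\log p)^\kappa$ eventually. □

*Proof of Proposition 1* We have

$$\Sigma^{-1}\sum_id_ix_i=\eta\sum_id_iZ_i+\sum_id_iV_i .$$

Given the indices and the errors, the $V_i$ are independent with sub-Gaussian coordinates. Hence every coordinate of $\sum_id_iV_i$ is at most the stated threshold in absolute value, with probability at least $1-2/p$.

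Formula (8) holds with the law of $Z$ in place of $\gamma$. The case $j=k=1$ of (9) needs only $EZ^2<\infty$. Therefore

$$\sum_id_iZ_i=n\mu\{E[Zf(Y)]+o_P(1)\},\qquad\sum_id_i^2=O_P\{n\mu(1+\mu)\}.$$

Here $E[Zf(Y)]\ne0$, because $\beta_0=\eta E[Zf(Y)]$. Since $n\bar\mu\gg s\log p$, every active coordinate of $\eta\sum_id_iZ_i$ exceeds twice the threshold in absolute value with probability tending to one. □

*Proof of Theorem 3* Put $r=D/s$, so that $r\to0$.

*Step 1: reduction to one direction.* Given the class sizes, $L_\eta=dP_\eta/dQ$ is a function of the indices $\eta^Tx_i$. Let $W_k$ be the squared $L^2(Q)$ norm of its Hermite component of total degree $k$. The components for $\eta$ and $\eta'$ have inner product $(\eta^T\eta')^kW_k$. By the Cauchy–Schwarz inequality, every $F$ of degree at most $D$ satisfies

$$(E_PF)^2\le E_QF^2\sum_{k\le D}W_k\,E(\eta^T\eta')^k,$$

where $\eta$ and $\eta'$ are independent draws.

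The $j$th factorial moment of $|\mathcal A\cap\mathcal A'|$ is at most $(s^2/p)^j\le1$. Its $k$th moment is therefore at most the $k$th Bell number, and hence at most $k^k$. So $E(\eta^T\eta')^k\le r^k$ for $k\le D$. After centering $F$, it suffices to bound

$$\sum_kW_kr^k=E_Q(\Omega_{\sqrt r}L_\eta)^2 .$$

*Step 2: reduction to one class.* Define

$$\chi(r)=\sum_mN_m\|\Omega_{\sqrt r}g_m-1\|_2^2 .$$

With random levels, $L_\eta=\prod_Sg_{|S|}(z_S)$, and so $\sum_kW_kr^k=e^{\chi(r)}$.

On the grid, apply Lemma 2 with the intensity of $Q$ as $\nu$ and with $v_t=\Omega_{\sqrt r}\lambda_{m,t}/N_m$. Its likelihood ratio is $\Omega_{\sqrt r}L_\eta$. The Gram matrix is $\sum_kr^k\Gamma^{(k)}$, where $\Gamma^{(k)}$ is the Gram matrix of the Hermite components of degree $k$. The matrix $\Gamma^{(0)}$ has nonnegative entries and row sums $q_t$. By (5) and Lemma 1,

$$\sum_k\mathrm{tr}\,\Gamma^{(k)}\le\sum_m\int g_m\sup_t\lambda_{m,t}\,d\gamma\le\sum_m\|g_m\|_2\frac{(\mu B)^m}{m!}\le C .$$

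The norm of the Gram matrix is thus at most $1-e^{-\mu B}+Cr$, which stays away from one. Lemma 2 gives $\sum_kW_kr^k\le\exp[C\{1+\chi(r)\}]$.

In both schemes it remains to show that $\chi(r)=O(1)$. Put $\zeta_k=\tilde c_k/\tilde f$ where $\tilde f>0$, so that $\zeta_0=1$. Parseval's identity gives

$$\chi(r)=\sum_m\ \sum_{(k_1,\dots,k_m)\ne0}\frac{r^{k_1+\dots+k_m}}{N_m}\Big\{\frac1h\int\pi_m(\mu\tilde f)\prod_i\zeta_{k_i}\,dy\Big\}^2. \tag{10}$$

*Step 3: terms with at least two nonzero $k_i$.* Let $\vartheta(y)=\sum_{k\ge\kappa}r^k\zeta_k(y)^2$. Since $N_m=h^{-1}\int\pi_m(\mu\tilde f)\,dy$, the Cauchy–Schwarz inequality bounds these terms of (10) by

$$\frac1h\int\sum_m\pi_m(\mu\tilde f)\{(1+\vartheta)^m-1-m\vartheta\}\,dy=\frac1h\int\big(e^{\mu\tilde f\vartheta}-1-\mu\tilde f\vartheta\big)\,dy .$$

By (F1) and interpolation between $L^1$ and $L^2$,

$$\sum_k7^{-k}\tilde c_k(y)^2\le\|\tilde f(y|\cdot)\|_{8/7}^2\le\tilde f(y)^{3/2}B^{1/2}.$$

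For $r\le1/7$ it follows that $\tilde f\vartheta\le(7r)^\kappa(B\tilde f)^{1/2}$. The terms under study therefore sum to at most

$$n^2hB(7r)^{2\kappa}\exp\{\mu B(7r)^\kappa\}.$$

This is bounded, because $n^2hr^{2\kappa}\le\Phi(1/r)$ and $(\mu r^\kappa)^2\le h\Phi(1/r)$.

*Step 4: terms with exactly one nonzero $k_i$.* Since $m\pi_m(u)=u\pi_{m-1}(u)$, these terms sum to $n\sum_{k\ge1}r^kV_k$, where

$$V_k=\sum_{d\ge0}\frac{\tilde b_d^{\,2}}{\tilde p_d},\qquad\tilde b_d=\int\pi_d(\mu\tilde f)\,c_k,\qquad\tilde p_d=\int\pi_d(\mu\tilde f)\,f .$$

We could drop the tildes on $c_k$ and $f$ because $\tilde f$ is constant on each slice of the grid. Equivalently, $V_k=E[E\{H_k(Z)|d\}^2]$, where $d$ is conditionally Poisson with mean $\mu\tilde f(Y)$. In particular $V_k\le1$.

Let $b_d=\int\pi_d(\mu f)c_k$. Expand the exponential in $\pi_d$, and recall that $\int|c_k|\le1$ and that $\int f^ic_k=0$ for $0\le i<j_k$. This gives

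$$b_d=0\ \text{ if }j_k=\infty,\qquad|b_d|\le e^{\mu B}\frac{(\mu B)^{\max(d,j_k)}}{d!}\ \text{ if }j_k<\infty. \tag{11}$$

Consider random levels with $\mu\ge1$. Then $\tilde b_d=b_d$, so $V_k=0$ when $j_k=\infty$. The terms with $k\ge2\kappa$ contribute at most $2nr^{2\kappa}\le2n^2hr^{2\kappa}$. Thus $n\sum_kr^kV_k\le2\Phi(1/r)$.

In all remaining cases $\mu$ is bounded. Jensen's inequality then gives

$$\tilde p_d\ge\frac{\mu^d}{C^{d+1}d!}.$$

Also $|\tilde b_0|\le\mu B$, since $\int c_k=0$, and $|\tilde b_d|\le(\mu B)^d/d!$ for $d\ge1$. Hence $V_k\le C\mu$ uniformly in $k$, and the terms with $k\ge2\kappa$ contribute $O(n^2hr^{2\kappa})$.

For $k<2\kappa$, (11) shows that $\sum_db_d^2/\tilde p_d$ is zero if $j_k=\infty$, and is at most $C\mu^{j_k}$ otherwise. It remains to compare $\tilde b_d$ with $b_d$ on the grid.

Bounded variation gives $\int|\tilde f-f|\le Ch$. On $[0,B]$, the derivative of $u\mapsto\pi_d(\mu u)$ is bounded in absolute value by $C^{d+1}\mu^{\max(d,1)}/d!$. Since $|c_k|\le B$,

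$$n\sum_d\frac{(\tilde b_d-b_d)^2}{\tilde p_d}\le Cn\mu h^2=C\mu^2h\to0 .$$

Thus $n\sum_kr^kV_k\le C\Phi(1/r)+o(1)$. Together with Step 3, this shows that $\chi(r)=O(1)$. □

*Proof of Corollary 1* If $\beta_0\ne0$, then $j_1=1$ and $\Phi(u)\ge n^2h/u$, so Theorem 2 applies. If $\beta_0=0$, then $j_1\ge2$, and for $u\ge1$

$$\Phi(u)\le Cn^2h\,(nh/u+u^{-2}).$$

At $u=s/D$ this is at most $C(p^{-c/3}+p^c/s)=O(1)$, so Theorem 3 applies. □
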